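\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\pf}[1]{\medskip\noindent{\sc #1. }}

\title{The Speed of a Message Relayed by Many Nodes on the Circle:\\
Scaling Limit and Sharp Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $m$ independent walkers on a circle of circumference $N$, moving at speed $v$ and reversing at rate $r$. A message is handed over whenever its carrier moves counter-clockwise and meets a clockwise walker. Its long-term speed is known exactly for $m=2$. We show that for general $m$ it equals $vF(\rho)(1+O(m^{-1/20}))$, uniformly in all parameters, where $\rho=mv/(rN)$ and $F$ is a fixed function. As $\rho\to\infty$ we obtain the asymptotic expansion of $F$ to all orders. It begins $F(\rho)=\rho/(2+\rho)+1/(2\rho^4)+O(\rho^{-5})$, so the usual mean-field approximation is correct through third order and wrong at the fourth. As $\rho\to0$ we show that $F(\rho)\sim\kappa\rho/2$, where $\kappa\in[1/2,3/2]$ is the limit of the speeds $\kappa_m$ of Brownian relays. We also find $\kappa_3=2/\sqrt3$. The same results hold, up to the factor $r/v$, for the rate of transmissions.
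\end{abstract}

\section{Introduction}

Suppose that a message must cross a large population of randomly moving nodes, and can change hands only when two nodes meet. Each carrier passes it to the first node she encounters that is heading in a better direction. How does the speed of the message depend on the density of the nodes? And is it legitimate to compute that speed as if each carrier were surrounded by a fresh population?

These are basic questions about delay-tolerant networks. They are difficult because the nodes around the message are not in equilibrium: it has met many of them already, and will meet them again. In the plane, Cavallari, Toumpis, Verdone and Kontoyiannis~\cite{CTVK} obtained formulas under approximations that repeatedly resample the population. To avoid approximations, Cheliotis, Kontoyiannis, Loulakis and Toumpis~\cite{CKLT} introduced a model of $m$ walkers on a circle of circumference $N$, with speed $v$ and reversal rate $r$. They proved ergodicity for all $m$, and for $m=2$ they found the speed to be $v^2/(2v+rN)$.

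Here we treat their continuous model with many walkers. Write $\lambda=m/N$ for the density and $\rho=\lambda v/r$. In Theorem~\ref{thm:speed} we show that the speed is $vF(\rho)(1+O(m^{-1/20}))$, uniformly in $N$, $v$ and $r$, for a single function $F$. Treating the population as fresh would give $F(\rho)=\rho/(2+\rho)$. In Theorem~\ref{thm:dense} we expand $F$ to all orders at high density, and find that,
\[
F(\rho)=\frac{\rho}{2+\rho}+\frac1{2\rho^4}+O(\rho^{-5}),\qquad\rho\to\infty .
\]
The correlations created by the message therefore cancel for three orders, and then make it faster. The proof uses light-cone coordinates, in which the generating functional of the walkers seen from the message satisfies a closed equation.

Theorem~\ref{thm:sparse} covers low density. For fixed $m$, the speed is asymptotic to $\kappa_m\lambda v^2/(2r)$ as $\rho\to0$, where $\kappa_m$ is the energy of the solution of a boundary value problem in a simplex. We show that $|\kappa_m-1|<1/2$ for all $m$, that $\kappa_3=2/\sqrt3$, and that $\kappa_m$ has a limit $\kappa$ with $F(\rho)\sim\kappa\rho/2$.

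In one dimension the message travels with the front of an epidemic that spreads at every contact. For lattice random walks, Kesten and Sidoravicius~\cite{KS1,KS2} proved that this front has a positive speed, and B\'erard and Ram\'\i rez~\cite{BR} proved a central limit theorem. These works do not evaluate the speed. Density-dependent upper bounds are given in~\cite{GN}, and broadcasting times on the cycle are found up to logarithmic factors in~\cite{HP}. In physics the front has been studied by Smoluchowski's mean-field method~\cite{MSKB,WSS} and by truncated master equations~\cite{KT}. The low-density law proposed for a lattice model in~\cite{WSS} corresponds to $\kappa=1$. Our results show that the mean-field formula is not exact for the present model, but they do not decide whether $\kappa=1$.

Finally, three of our tools have precedents. The decoupling in Section~\ref{s:passage} relies on a front outrunning a diffusive population, an idea used in~\cite{BR} and, in a form closer to ours, in~\cite{ABHS}. Generating functionals for correlations go back to Bogoliubov. The computation of $\kappa_3$ adapts the duality argument of Keller~\cite{Keller} and Dykhne~\cite{Dykhne} for planar conductors.

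\section{Models and Problem Statement}

\subsection{Continuous motion on the circle}

We place $m\ge2$ independent walkers on $\R/N\mathbb Z$. Each moves at speed $v$ in direction $+1$ (clockwise, or to the right) or $-1$, and reverses at the times of a Poisson process of rate $r$. One walker carries the message. It jumps to another walker exactly when the two are at the same place, the carrier has direction $-1$, and the other has direction $+1$.

Let $D_t$ be the direction of the carrier at time $t$, and $K_t$ the number of jumps up to time $t$. The {\em speed} and the {\em cost} are,
\[
s=\lim_{t\to\infty}\frac vt\int_0^tD_{t'}\,dt',\qquad c=\lim_{t\to\infty}\frac{K_t}t .
\]
By~\cite[Theorem~2.2]{CKLT}, the first limit exists a.s.\ and is a constant that does not depend on the initial state. We therefore take the initial positions and directions to be independent and uniform. Throughout,
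\[
\lambda=m/N,\qquad \rho=\lambda v/r .
\]

\subsection{The line, and fronts}
\label{s:fronts}

In the {\em line model}, the walkers start from a Poisson process of intensity $\lambda$ on $\R$, with independent uniform directions, and move as above for all $t\in\R$. This system is stationary in space and time. The circle model can also be drawn on $\R$, by giving each walker a copy in every period.

In either model, the {\em front} $Z^{x,t}(t')$, $t'\ge t$, is the position of a message given at time $t$ to the rightmost walker in $(-\infty,x]$. We write $Z=Z^{0,0}$. The following facts are proved in the Appendix.

\begin{proposition}\label{prop:basic}
\begin{itemize}
\item[$(i)$] A walker that is at or to the left of a front at some time remains so forever.
\item[$(ii)$] A front restarted from its current position is unchanged. Fronts are nondecreasing in $x$ and in the set of walkers. While $Z^{x,t}$ stays in an interval containing $x$, it depends only on the walkers that visit that interval.
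\item[$(iii)$] On the circle, for every $m\ge2$, the cost exists a.s.\ and $c=(r/v)s$.
\end{itemize}
\end{proposition}

By~$(i)$, no protocol based on contacts is faster, even one that copies the message at every meeting.

Fronts can also be described by ranks. Let $\cdots\le x_i(t)\le x_{i+1}(t)\le\cdots$ be the ordered positions, labelled so that each is continuous in $t$. A front follows $x_i$ until $x_i=x_{i+1}$, then follows $x_{i+1}$ until $x_{i+1}=x_{i+2}$, and so on. This rule makes sense for Brownian walkers, and~$(i)$, the restart property and monotonicity in $x$ remain true. We denote by $\kappa_m$ the speed of the front for $m$ independent Brownian motions of variance $2t$ on a circle of circumference $m$. It exists by Lemma~\ref{lem:circle} below.

We are interested in three questions. Does $s/v$ become a function of $\rho$ alone when $m$ is large? How does it behave in dense networks? And how does it behave in sparse ones?

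\section{Results: Speed and Cost with Many Walkers}

\subsection{The scaling limit}

\begin{theorem}[{\bf Message speed}]\label{thm:speed}
There are a nondecreasing function $F:(0,\infty)\to(0,1]$ and an absolute constant $C$ such that:
\begin{itemize}
\item[$(i)$] In the line model, $Z(t)/t\to vF(\rho)$ a.s.
\item[$(ii)$] On the circle, for all $m\ge2$ and all $N,v,r>0$,
\[
\left|\frac{s}{vF(\rho)}-1\right|\le Cm^{-1/20}.
\]
\end{itemize}
\end{theorem}

The bound is on the relative error, so it remains informative when the speed is very small. We have not tried to optimize the exponent. Proposition~\ref{prop:basic}$(iii)$ immediately gives:

\begin{corollary}[{\bf Transmission cost}]
Uniformly in $N,v,r$, we have $c=rF(\rho)(1+O(m^{-1/20}))$.
\end{corollary}

\subsection{Dense networks}

If the walkers around the message were in equilibrium, a counter-clockwise carrier would meet clockwise walkers at rate $(\lambda/2)(2v)=\lambda v$. The direction $D_t$ would then be a two-state chain with rates $r$ and $r+\lambda v$. This gives the {\em mean-field} value $\rho/(2+\rho)$ for $F$, or equivalently $1/(1+\rho)$ for $(1-F)/(1+F)$.

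\begin{theorem}[{\bf High-density expansion}]\label{thm:dense}
There are constants $a_0,a_1,\ldots$, given by the recursion~\eqref{eq:rec} below, such that for every $q\ge1$, as $\rho\to\infty$,
\[
\frac{1-F(\rho)}{1+F(\rho)}=\sum_{i=0}^{q-1}\frac{a_i}{(1+\rho)^{i+1}}+O(\rho^{-q-1}).
\]
The first four are $a_0=1$, $a_1=a_2=0$ and $a_3=-1/4$. In particular,
\begin{equation}\label{eq:fourth}
F(\rho)=\frac\rho{2+\rho}+\frac1{2\rho^4}+O(\rho^{-5}).
\end{equation}
\end{theorem}

Thus $F$ strictly exceeds its mean-field value for all large $\rho$. By Theorem~\ref{thm:speed}, the right side of~\eqref{eq:fourth} also gives $s/v$ and $c/r$ on the circle, provided $m\ge\rho^{100}$.

\subsection{Sparse networks}

\begin{theorem}[{\bf Low-density limit}]\label{thm:sparse}
\begin{itemize}
\item[$(i)$] For each fixed $m\ge2$, we have $s\sim\kappa_m\lambda v^2/(2r)$ as $\rho\to0$.
\item[$(ii)$] We have $\kappa_2=1$, $\kappa_3=2/\sqrt3$, and $|\kappa_m-1|\le(m-1)/(2m)$ for all $m\ge2$.
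\item[$(iii)$] The limit $\kappa=\lim_m\kappa_m\in[1/2,3/2]$ exists, and $F(\rho)\sim\kappa\rho/2$ as $\rho\to0$.
\end{itemize}
\end{theorem}

So on a long circle two walkers carry the message at speed asymptotic to $v^2/(rN)$, and three at speed asymptotic to $\sqrt3\,v^2/(rN)$.

\medskip\noindent
{\bf Speed vs.\ cost. } For every $m$, the message gains a distance $v/r$ per transmission in the long run, as was found for $m=2$ in~\cite{CKLT}. Adding nodes reduces the delay and leaves the cost per unit distance unchanged.

\section{Proofs}

We use the following units. If $\rho\le1$, take $\lambda=1$ and $v=2/\rho$. If $\rho\ge1$, take $\lambda=\rho$ and $v=2$. In both cases $r=v^2/2$, $v\ge2$ and $\lambda\ge1$. The letters $C$ and $\delta$ denote positive constants that do not depend on the parameters of the model.

If a walker has position $\xi(t)$ and direction $d(t)$, then $\xi(t)+d(t)/v$ is a martingale with jumps of size $2/v\le1$ and predictable quadratic variation $2t$. Freedman's inequality and the martingale central limit theorem give, for $t\ge C$ and $a\geq0$,
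\begin{equation}\label{eq:walker}
P\Big(\sup_{t'\le t}|\xi(t')-\xi(0)|>a\sqrt t\Big)\le Ce^{-\delta a},\qquad
P\big(\xi(t)-\xi(0)\ge2\sqrt t\big)\ge\delta .
\end{equation}
Also, as $v\to\infty$, the walker converges in law to Brownian motion of variance $2t$.

\subsection{Passage times}
\label{s:passage}

Call an event {\em likely} if it fails with probability at most $C\exp(-n^\delta)$, where $n$ is a large real parameter. In the line model, let $T(y)$ be the first time that $Z$ reaches $y$.

\begin{lemma}\label{lem:conc}
There is a number $\theta=\theta(\rho)\in[1/v,C]$ such that, for $n\ge\max\{C,\lambda/4\}$, it is likely that,
\[
|T(y)-\theta y|\le n^{0.9}\qquad\mbox{for all }y\in[0,n].
\]
\end{lemma}

\pf{Proof}
Put $\ell=n^{0.01}$, $b=n^{0.52}$, $k=n^{0.7}$ and $H=n^{1.02}$. By~\eqref{eq:walker} and a union bound, the following are likely.
\begin{itemize}
\item[(a)] Every walker that visits $[-n^2,n^2]$ during $[0,2H]$ stays in an interval of length $b$ during that time.
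\item[(b)] For all integers $i,j$ with $|i\ell|\le n^2/2$ and $0\le j\ell^2\le H$, some walker $\xi_{i,j}$ is in $[(i-1)\ell,i\ell]$ at time $j\ell^2$, and is to the right of $(i+1)\ell$ at time $(j+1)\ell^2$.
\end{itemize}
On these events,
\begin{equation}\label{eq:crude}
Z^{x,t}(t')\ge x+(t'-t)/\ell-3b,\qquad |x|\le2n,\quad0\le t\le t'\le H .
\end{equation}
Indeed, take $i=\lfloor(x-b)/\ell\rfloor$ and $j=\lceil t/\ell^2\rceil$. By~(a), $\xi_{i,j}(t)\le x$. By~(b) and Proposition~\ref{prop:basic}$(i)$, the front is at or to the right of $\xi_{i+p,j+p}$ from time $(j+p)\ell^2$ onwards, for $p=1,2,\ldots$. Taking $p=\max\{0,\lfloor t'/\ell^2\rfloor-j\}$ and using~(a) again gives~\eqref{eq:crude}.

For $0\le j\le n/k+1$, let $\Xi_j$ consist of the walkers that start in the block $[jk,(j+1)k)$, together with new, independent Poisson walkers that start outside it. The $\Xi_j$ are independent copies of the line model. Put $y_j=jk+5b$. Let $\sigma_j(t)$ be the time that the front of $\Xi_j$ started at $(y_j,t)$ takes to reach $y_{j+1}-10b$, truncated at $\ell k$. Its law does not depend on $j$ or $t$. Call its mean $k\theta_n$, so that $\theta_n\le\ell$.

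It is likely that (a) and (b) hold for the original system and for every $\Xi_j$. Suppose that they do, and that $t\le H-\ell k$. By~\eqref{eq:crude} the truncation has no effect, and during the passage the front stays at distance at least $2b$ from the complement of the block. It therefore meets only walkers that started in the block. The same is true in the original system, so $\sigma_j(t)$ is also the passage time there.

Define $t_0^-=0$, $t_0^+=13b\ell$, and,
\[
t^-_{j+1}=t^-_j+\sigma_j(t_j^-),\qquad t^+_{j+1}=t^+_j+\sigma_j(t_j^+)+13b\ell .
\]
All these times are at most $H-\ell k$. By induction, using Proposition~\ref{prop:basic}$(ii)$ and~\eqref{eq:crude}, we have $Z<y_j$ on $[0,t_j^-]$ and $Z(t_j^+)\ge y_j$. Hence $t_j^-\le T(y_j)\le t_j^+$.

Now $t_j^\pm$ depends only on $\Xi_0,\ldots,\Xi_{j-1}$. So, for each sign, the variables $\sigma_j(t_j^\pm)$ are independent and identically distributed. By Hoeffding's inequality, it is likely that all their partial sums are within $\ell^2\sqrt{nk}=n^{0.87}$ of their means. The added terms $13b\ell$ total $O(n^{0.83})$. Since $T$ is increasing, it is likely that $|T(y)-\theta_ny|\le Cn^{0.87}$ on $[0,n]$.

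Comparing two such estimates at $y=n$ gives $|\theta_n-\theta_{n'}|\le Cn^{-0.13}$ for $n\le n'\le2n$. Thus $\theta_n$ has a limit $\theta$, with $|\theta_n-\theta|\le Cn^{-0.13}$, and the stated estimate follows. Clearly $\theta\ge1/v$. For $\lambda=1$, one fixed value of $n$ gives $\theta\le C$, and $\theta$ is nonincreasing in $\lambda$.
\qed

\pf{Proof of Theorem~\ref{thm:speed}$(i)$}
Set $F=1/(v\theta)$. By Lemma~\ref{lem:conc} and the Borel--Cantelli lemma, $T(y)/y\to\theta$ a.s. Since $Z$ is Lipschitz, $Z(t)/t\to1/\theta$. Adding walkers can only advance the front, so $F$ is nondecreasing.
\qed

\medskip
On the circle, let $Y_t^-$ and $Y_t^+$ be the infimum and the supremum over $x$ of $Z^{x,0}(t)-x$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:circle}
On the circle, with our walkers or with Brownian ones, $Z(j)/j$ converges a.s.\ to a constant $s$ along the integers, and for $t>0$,
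\[
EY_t^-\le st\le EY_t^+,\qquad |Y_t^\pm-Z(t)|\le N .
\]
If $1\le N\le m$, then also $\|Y_t^\pm\|_2\le Cm^3(1+t)$.
\end{lemma}

\begin{lemma}\label{lem:compare}
If $N\ge\max\{C,\lambda\}$, then $|1/s-\theta(\rho)|\le CN^{-1/10}$.
\end{lemma}

\pf{Proof}
Let $n=N/4$ and $t^\pm=\theta n\pm n^{0.9}$. Condition the line model on having exactly $m$ walkers start in $[-2n,2n)$. This event has probability at least $\delta m^{-1/2}\ge\delta/N$, so likely events remain likely. The periodic extension of these $m$ walkers is the circle model.

By~(a) and~\eqref{eq:crude}, the fronts $Z$ of the two models agree until time $T(n)$. After reaching $n$, the circle front stays above $n-b$ until time $H$, by~(a) and Proposition~\ref{prop:basic}$(i)$. So on the circle it is likely that $Z(t^+)\ge n-b$ and, if $t^->0$, that $Z(t^-)\le n$.

By rotation invariance, the corresponding bounds are likely to hold for all integer starting points in $[0,N+1]$ at once. Monotonicity in $x$ then gives $Y^-_{t^+}\ge n-b-1$ and $Y^+_{t^-}\le n+1$. The $L^2$ bound of Lemma~\ref{lem:circle} controls the exceptional event, since $m\le N^2$. Hence $st^+\ge n-b-2$ and $st^-\le n+2$, which proves the claim.
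\qed

\subsection{Dense networks}

\pf{Proof of Theorem~\ref{thm:dense}}
Here $v=r=2$ and $\lambda=\rho$. Fix $q$, and put $n=\rho^{20(q+1)}$ and $L=\rho^{1/10}$. In this proof constants may depend on $q$, and {\em negligible} means $O(\rho^{-A})$ for every $A$.

\medskip\noindent{\em Step 1: Light-cone coordinates.}
Let $u=t-x/2$ and $w=t+x/2$, and regard $u$ as time. A leftward run keeps $w$ fixed and a rightward run keeps $u$ fixed. So each walker becomes a particle $w_j(u)$ that jumps to the right at rate~1, by exponential amounts of mean~1.

Each walker crosses the line $u=0$ exactly once, while moving left, and the crossings have intensity $\rho\,dw$. By the mapping theorem and the strong Markov property, the $w_j(0)$ form a Poisson process of intensity $\rho$, and the particles then evolve independently.

Give the message to the last particle with $w_j(0)\le0$, and let $W_u$ be its position. The protocol now reads as follows: whenever the carrier jumps, or another particle jumps over $W_u$, the message moves to the landing point. Writing,
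\[
\eta(y)=e^y\,\mathbf 1_{\{y<0\}},
\]
we see that $W$ jumps at rate $R_u=1+\sum_j\eta(w_j(u)-W_u)$, by exponential amounts of mean~1.

The particles with $w_j(0)\le0$ are the walkers that lie in $(-\infty,0]$ at $t=0$. Until $t=0$ the message meets only these walkers, and none of them overtakes it. Its path for $t\ge0$ is therefore $Z$.

\medskip\noindent{\em Step 2: The generating functional.}
For bounded, integrable $\phi:\R\to\mathbb C$, define,
\[
G_u(\phi)=e^{-\rho\int\phi}\prod_j\big(1+\phi(w_j(u)-W_u)\big),\qquad
M(\phi)=\frac1n\int_0^\infty E\big[e^{-|W_u|/n}G_u(\phi)\big]\,du,
\]
where the product omits the carrier. Summing over all particles as candidates for the carrier, the Mecke formula~\cite[Theorem~4.1]{LP} gives,
\[
E\big[e^{-|W_u|/n}|G_u(\phi)|^2\big]\le2\rho n\,e^{\rho\int|\phi|^2}.
\]
The message is never behind its first carrier, so $Ee^{-|W_u|/n}\le2e^{-u/(n+1)}$. By Cauchy--Schwarz,
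\begin{equation}\label{eq:apriori}
E\big[e^{-|W_u|/n}|G_u(\phi)|\big]\le2(\rho n)^{1/2}\,e^{\rho\int|\phi|^2/2}\,e^{-u/(2n+2)}.
\end{equation}
Thus $M$ is entire along complex lines, and $|M(\phi)|\le C(\rho n)^{1/2}$ when $\rho\int|\phi|^2\le C$.

The value $M(0)$ determines the speed:
\begin{equation}\label{eq:M0}
M(0)=\frac{1-F}{1+F}+O(n^{-1/20}).
\end{equation}
To see this, let $U(w)=\inf\{u:W_u>w\}$. Comparison with the first carrier gives $\|U(w)\|_2\le C(1+w)$ for $w\ge0$, and by Fubini's theorem,
\[
M(0)=n^{-2}\int_0^\infty e^{-w/n}EU(w)\,dw+O(1/n).
\]
Apply Lemma~\ref{lem:conc} with $n'=n\log^2n$ in place of $n$. Since $Z$ is 2-Lipschitz and $\theta\ge1/2$, it is likely that $Z(t)=2Ft+O(n^{0.95})$ for $t\le n'/2$. In that case $U(w)=w(1-F)/(1+F)+O(n^{0.95})$ for $0\le w\le n'/4$, and~\eqref{eq:M0} follows.

\medskip\noindent{\em Step 3: A closed equation.}
We use the notation,
\[
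\phi_x=\phi(\cdot+x),\qquad \psi(y)=\cJ\phi(y)=\int_0^\infty e^{-z}\phi(y+z)\,dz,\qquad Y(\phi)=1+\psi(0).
\]
Note that $\psi'=\psi-\phi$. For a functional $f$, let $\partial_hf(\phi)=\frac d{dt}f(\phi+th)|_{t=0}$, and let $Qf(\phi)=\partial_{\psi'}f(\phi)$. Put $P=(\rho+\partial_\eta)M$.

If $y_j$ are the positions of the other particles relative to the carrier, then,
\begin{equation}\label{eq:sum}
e^{-\rho\int\phi}\sum_jh(y_j)\prod_{i\ne j}(1+\phi(y_i))=\Big(\partial_h+\rho\int h\Big)G(\phi).
\end{equation}
The generator applied to $G(\phi)$ has three parts.
\begin{itemize}
\item A particle at $y$ leaves its place at rate 1. Counting this loss together with the landings that do not move the message, its factor $1+\phi(y)$ changes at rate $\psi'(y)-Y\eta(y)$. Since $\int\psi'=0$ and $\int\eta=1$, by~\eqref{eq:sum} this contributes $QG-Y(\rho+\partial_\eta)G$.
\item A particle at $y$ jumps over the message and lands in $dz$ at rate $\eta(y)e^{-z}dz$. The old carrier is left at relative position $-z$. This contributes $\int_0^\infty e^{-z}(1+\phi(-z))\,(\rho+\partial_\eta)G(\phi_{-z})\,dz$.
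\item The carrier's own jumps contribute $\int_0^\infty e^{-z}G(\phi_{-z})\,dz-G(\phi)$.
\end{itemize}
Suppose that $|\phi|\le1$ and $\rho\int|\phi|^2\le1$, and apply Dynkin's formula to $n^{-1}e^{-|W_u|/n}G_u(\phi_x)$. All terms are absolutely integrable on bounded time intervals, by the Mecke formula, and the terminal term tends to zero by~\eqref{eq:apriori}.

There are two error terms. One is the initial value. The other arises because a jump of size $z$ multiplies the weight $e^{-|W_u|/n}$ by $1+O(ze^{z/n}/n)$. By~\eqref{eq:apriori}, and Cauchy's formula with radius $\rho^{-1/2}$ for $\partial_\eta G$, both are $O(\epsilon)$, where $\epsilon=\rho^{3/2}n^{-1/2}$. We obtain, uniformly in $x$,
\begin{equation}\label{eq:dynkin}
(YP+M-QM)(\phi_x)=I(x)+O(\epsilon),
\end{equation}
where,
\[
I(x)=\int_{-\infty}^xe^{y-x}\big[(1+\phi(y))P(\phi_y)+M(\phi_y)\big]\,dy .
\]
Similarly, since $R_u=1+(\rho+\partial_\eta)G_u(0)$, Dynkin's formula for $n^{-1}\int_{W_u}^\infty e^{-|w|/n}dw$ gives,
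\begin{equation}\label{eq:norm}
P(0)+M(0)=1+O(1/n).
\end{equation}

The central observation is that $1+\psi$ is an integrating factor that removes the large term $P$. We have $I'(x)=(1+\phi(x))P(\phi_x)+M(\phi_x)-I(x)$ a.e. Substituting for $(1+\psi(x))P(\phi_x)$ from~\eqref{eq:dynkin}, and using $\psi'=\psi-\phi$, we find that the terms in $I$ cancel:
\begin{equation}\label{eq:flux}
\frac d{dx}\big[(1+\psi(x))I(x)\big]=(1+\phi(x))\,QM(\phi_x)+\psi'(x)M(\phi_x)+O(\epsilon).
\end{equation}

To integrate~\eqref{eq:flux} we need a boundary value. For $j\ge1$, let $\cC_j$ be the set of measurable $\phi$ that vanish on $(jL,\infty)$ and satisfy,
\[
|\phi(y)|\le2^j\rho^{-3/5}\min\{1,e^{y/2}\}.
\]
We will use only boundedly many $j$, the number depending on $q$. On each $\cC_j$ we have $\rho\int|\phi|^2=O(\rho^{-1/10})$. The next lemma says that the message has no effect on the particles far ahead of it. It is proved in the Appendix.

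\begin{lemma}\label{lem:far}
Uniformly in $\phi\in\cC_j$ and $|t|\le\rho^{-3/5}$, the difference $M(\phi_{-L}+t\eta)-M(t\eta)$ is negligible.
\end{lemma}

If $\phi\in\cC_j$ and $x\in[-L,0]$, then,
\begin{equation}\label{eq:nest}
\phi_x+t\psi_x'\in\cC_{j+1}\ \mbox{ for }|t|\le1/3,\qquad \phi+t\eta\in\cC_{j+1}\ \mbox{ for }|t|\le\rho^{-3/5}.
\end{equation}
So by Lemma~\ref{lem:far} and Cauchy's formula, the values of $M$, $P$ and $QM$ at $\phi_{-L}$ differ negligibly from $M(0)$, $P(0)$ and $0$. Also $\psi(-L)$ is negligible. By~\eqref{eq:dynkin} and~\eqref{eq:norm}, $(1+\psi(-L))I(-L)=1+O(\epsilon)$.

Now integrate~\eqref{eq:flux} over $[-L,0]$, use~\eqref{eq:dynkin} at $x=0$, and divide by $Y^2$. The result is,
\begin{equation}\label{eq:closed}
(1+\rho)M=Y^{-2}+\cU_LM+O(\rho^2n^{-1/2})\qquad\mbox{on }\cC_j,
\end{equation}
where,
\[
\cU_Lf(\phi)=\Big[\Big(1-\frac1Y\Big)f+\frac{Qf}Y-\partial_\eta f\Big](\phi)
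+\frac1{Y(\phi)^2}\int_{-L}^0\big[(1+\phi(x))\,Qf(\phi_x)+\psi'(x)f(\phi_x)\big]\,dx .
\]

\medskip\noindent{\em Step 4: Solving the equation.}
The operator $\cU=\cU_\infty$ does not involve $\rho$. Consider the Banach space with norm $\|\phi\|=\int|\phi(y)|e^{-y/4}dy$. It contains $\eta$, the maps $\cJ$ and $\phi\mapsto\psi(0)$ are bounded on it, and $\|\phi_x\|=e^{x/4}\|\phi\|$. If $f$ is holomorphic near $0$ in this space, then $Qf(\phi)=O(\|\phi\|)$. So the integral in $\cU f$ converges, and $\cU f$ is again holomorphic near $0$. We may therefore define,
\begin{equation}\label{eq:rec}
M_0=Y^{-2},\qquad M_{i+1}=\cU M_i,\qquad a_i=M_i(0).
\end{equation}
For large $\rho$, each $M_i$ is bounded on $\cC_j$, and $(\cU-\cU_L)M_i=O(e^{-L/4})$ there.

Let $f=M-\sum_{i<q}(1+\rho)^{-i-1}M_i$, and write $|f|_j=\sup_{\cC_j}|f|$. By~\eqref{eq:closed} and the choice of $n$, we have $(1+\rho)f=\cU_Lf+O(\rho^{-q})$ on $\cC_j$. By~\eqref{eq:nest} and Cauchy's formula, $|\cU_Lf|_j\le C(\rho^{3/5}+L)|f|_{j+1}$. Therefore,
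\[
|f|_j\le C\rho^{-2/5}|f|_{j+1}+C\rho^{-q-1}.
\]
By~\eqref{eq:apriori}, $|f|_j\le C(\rho n)^{1/2}$, which is a power of $\rho$ that does not depend on $j$. A bounded number of iterations gives $|f(0)|\le|f|_1=O(\rho^{-q-1})$. Together with~\eqref{eq:M0}, this proves the expansion.

\medskip\noindent{\em Step 5: The first coefficients.}
At $\phi=0$ the recursion reads $a_{i+1}=-\partial_\eta M_i(0)$. Since $Y(t\eta)=1$, we get $a_0=1$ and $a_1=0$.

Write $\chi=\cJ\psi'=(\cJ\psi)'=\cJ\psi-\psi$. Then $QM_0=-2\chi(0)/Y^3$, and,
\begin{equation}\label{eq:M1}
M_1(\phi)=\frac{2\psi(0)}{Y^3}-\frac{2\chi(0)}{Y^4}-\frac2{Y^2}\int_{-\infty}^0\frac{(1+\phi)\chi}{(1+\psi)^3}\,dx .
\end{equation}
Its linear part is $\Lambda(\phi)=2\psi(0)-2\chi(0)-2\cJ\psi(0)=-4\chi(0)$. This vanishes on functions supported in $(-\infty,0]$, so $a_2=0$.

For $\phi=t\eta$ and $z>0$ we have $\phi(-z)=te^{-z}$, $\psi(-z)=tze^{-z}$ and $\chi(-z)=t(z^2/2-z)e^{-z}$. The coefficient of $t^2$ in~\eqref{eq:M1} is thus,
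\[
-2\int_0^\infty(1-3z)\Big(\frac{z^2}2-z\Big)e^{-2z}\,dz=-\frac18,
\]
so $\partial_\eta^2M_1(0)=-1/4$. Finally, since $M_1(0)=0$, linearizing $\cU M_1$ gives, with $\psi=\cJ\eta$,
\[
\partial_\eta M_2(0)=\Lambda(\psi')-\partial_\eta^2M_1(0)+\int_{-\infty}^0\Lambda(\psi'_x)\,dx
=\Lambda(\psi')+\frac14+\Lambda(\psi)=\frac14 .
\]
Hence $a_3=-1/4$. Solving the case $q=4$ for $F$ gives~\eqref{eq:fourth}.
\qed

\subsection{Sparse networks}

\pf{Proof of Theorem~\ref{thm:sparse}}
Here $\lambda=1$ and $N=m$, so that $\lambda v^2/(2r)=1$.

\medskip\noindent{\em Step 1: The Brownian limit.}
As $\rho\to0$, the $m$ walkers converge in law to Brownian motions. Almost surely, Brownian walkers never have two meetings at the same time. Also, at each of the stopping times when the front changes rank, the two walkers involved cross immediately. These times are therefore a.s.\ continuous functions of the trajectories, and so is $Z(t)$.

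By the $L^2$ bound in Lemma~\ref{lem:circle}, $EZ(t)$ converges to its Brownian value. Since $|s-EZ(t)/t|\le m/t$ in both models, $s\to\kappa_m$. This proves~$(i)$. The formula $s=v^2/(2v+rN)$ of~\cite{CKLT} then gives $\kappa_2=1$.

\medskip\noindent{\em Step 2: A boundary value problem.}
Let $x_i$ be the ordered Brownian positions, with $x_{i+m}=x_i+m$, and let $g_i=x_{i+1}-x_i$. Modulo translations, $(x_1,\ldots,x_m)$ is normally reflected Brownian motion in the simplex $\{g_i\ge0\mbox{ for all }i\}$. Its Dirichlet form is $\av{\nabla f\cdot\nabla f'}$ on the Sobolev space $H^1$, where $\av\cdot$ is the uniform average. We regard functions on the simplex as translation-invariant functions of $x$, and write $\partial_i=\partial/\partial x_i$. Sums over $i$ run over one period.

Let $H_i^1\subset H^1$ consist of the functions that vanish on the face $\{g_i=0\}$. Let $\cV$ be the space of $m$-periodic sequences $p=(p_i)$ with $p_i\in H_i^1$, for which $\bar p:=m^{-1}\sum_ip_i$ is constant. For example, $g\in\cV$ and $\bar g=1$. For $p,q\in\cV$, choose $h_i\in H^1$, $i\in\mathbb Z$, with $h_{i+1}-h_i=p_i$, and put,
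\[
B(p,q)=-\sum_i\av{\nabla h_i\cdot\nabla q_i}.
\]
This does not depend on the choice of $h$, because $\sum_i\nabla q_i=0$. Since $\nabla h_i$ is periodic in $i$, we have $B(p,p)=\frac12\sum_i\av{|\nabla p_i|^2}$. So $B$ is coercive, by the Poincar\'e inequality on $H_i^1$.

By the Lax--Milgram theorem, there is a $p\in\cV$ with $\bar p=1$ such that $B(p,q)=0$ whenever $\bar q=0$. Fix this $p$. Then,
\begin{equation}\label{eq:weak}
B(p,q)=m\gamma\bar q\quad\mbox{for all }q\in\cV,\qquad\mbox{where}\quad\gamma=\frac1{2m}\sum_i\av{|\nabla p_i|^2}.
\end{equation}

\begin{lemma}\label{lem:energy}
We have $\kappa_m=\gamma$, and the $h_i$ can be chosen so that,
\begin{equation}\label{eq:bvp}
\av{\nabla h_i\cdot\nabla f}+\gamma\av f=0\qquad\mbox{for all }f\in H_i^1 .
\end{equation}
\end{lemma}

\pf{Proof}
The functional $q\mapsto\sum_i\av{\nabla h_i\cdot\nabla q_i+\gamma q_i}$ on $\prod_iH_i^1$ vanishes on $\cV$, by~\eqref{eq:weak}. It therefore depends only on $f=\sum_iq_i$. Taking $q_i=g_if/m$ shows that it is a bounded functional of $f\in H^1$ that vanishes on constants. So it equals $-\av{\nabla h\cdot\nabla f}$ for some $h\in H^1$. Adding $h$ to every $h_i$ gives~\eqref{eq:bvp}.

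Let $\tau_i$ be the hitting time of face $i$. Put $e_i(x)=E_x\tau_i$ and $\Pi_if(x)=E_xf(x(\tau_i))$, using quasi-continuous versions. We need two standard facts~\cite[Chapter~3]{CF}. First, $\Pi_if$ is the unique element of $f+H_i^1$ that is orthogonal to $H_i^1$ in the Dirichlet form. Second, $e_i\in H_i^1$ and $\av{\nabla e_i\cdot\nabla f}=\av f$ for $f\in H_i^1$. With~\eqref{eq:bvp}, they give $\Pi_ih_{i+1}=h_i+\gamma e_i$.

Let $T_n$ be the time needed to visit the faces $0,1,\ldots,n-1$ in order, which is the time the front needs to gain $n$ ranks. If $m$ divides $n$, then $h_n=h_0+n$, and the strong Markov property gives,
\[
n+\Pi_0\cdots\Pi_{n-1}h_0=h_0+\gamma E_xT_n .
\]
Each $\Pi_i$ changes its argument by an element of $H^1_i$. By Pythagoras' theorem, the Dirichlet energies of these $n$ changes sum to at most $\av{|\nabla h_0|^2}$. The Poincar\'e and Cauchy--Schwarz inequalities then give $\av{\Pi_0\cdots\Pi_{n-1}h_0}=O(\sqrt n)$, for fixed $m$. Hence $\av{E_xT_n}/n\to1/\gamma$.

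On the other hand, the position and the rank of the front differ by $o(t)$, so $T_n/n\to1/\kappa_m$ a.s. The hitting times $\tau_i$ have second moments bounded uniformly in the starting point, so $T_n/n$ is bounded in $L^2$. Thus $\kappa_m=\gamma$.
\qed

\medskip\noindent{\em Step 3: Bounds.}
Write $[\,\cdot\,]$ for the average over both the simplex and the index $i$. Taking $q=g$ in~\eqref{eq:weak} gives $[\partial_{i+1}p_i]=\gamma$. Integration by parts in $x_{i+1}$, and in $x_i$, gives,
\[
[g_{i+1}\partial_{i+1}p_i]=[p_i]=1,\qquad[-g_{i-1}\partial_ip_i]=[p_i]=1 .
\]
There are no boundary terms, because $p_i$ vanishes at one end of the range and the gap factor vanishes at the other.

Each gap has mean 1 and second moment $2m/(m+1)$. Project $\partial_{i+1}p_i$ onto the orthogonal functions $1$ and $g_{i+1}-1$, and project $\partial_ip_i$ onto $g_{i-1}$. By Bessel's inequality,
\[
2\gamma\ge[(\partial_{i+1}p_i)^2]+[(\partial_ip_i)^2]\ge\gamma^2+(1-\gamma)^2\,\frac{m+1}{m-1}+\frac{m+1}{2m}.
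\]
This rearranges to $|\gamma-1|\le(m-1)/(2m)$.

\medskip\noindent{\em Step 4: Three walkers.}
For $m=3$ the simplex is an equilateral triangle. For $q\in\cV$, the Jacobian $J(q)=\det(\nabla q_i,\nabla q_{i+1})$ does not depend on $i$, since the three gradients sum to zero. The vectors $\nabla g_i$ have length $\sqrt2$ and meet at angles $2\pi/3$, so with a suitable orientation $J(g)=\sqrt3$. We claim that,
\begin{equation}\label{eq:jac}
\av{J(q)}=\sqrt3\,\bar q^{\,2}\qquad\mbox{for all }q\in\cV .
\end{equation}
For smooth $q$, the integral of $J(q)$ equals $\oint q_0\,dq_1$. Faces 0 and 1 contribute nothing. On face 2 we have $q_0=3\bar q-q_1$, and $q_1$ takes the values $0$ and $3\bar q$ at the ends. So the integral is a fixed multiple of $\bar q^{\,2}$, and $q=g$ identifies the multiple.

It remains to note that smooth elements are dense in $\cV$. If $\bar q=0$, then $q_i=V\cdot\nabla g_i$ for an $H^1$ vector field $V$ tangent to the sides. Extend $V$ to the plane by reflections in the sides, and convolve with a radial mollifier. This preserves tangency, and~\eqref{eq:jac} follows.

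By~\eqref{eq:bvp}, $p_{i+1}=h_{i+2}-h_{i+1}$ is harmonic and has zero normal derivative on the interior of face $i$. Its harmonic conjugate $q_i$ is therefore constant on that face, and we take the constant to be zero. Since $\nabla q_i$ is $\nabla p_{i+1}$ rotated by $\pi/2$, we have $q\in\cV$ and $J(q)=J(p)$. By~\eqref{eq:jac}, $|\bar q|=1$.

In the definition of $B$ we may take $\nabla h_i=(\nabla p_{i-1}-\nabla p_i)/3$. Then,
\[
B(p,q)=\frac13\sum_i\av{\det(\nabla p_{i+1},\nabla p_i-\nabla p_{i-1})}=-2\av{J(p)}=-2\sqrt3 .
\]
Comparing with~\eqref{eq:weak} gives $3\gamma=2\sqrt3$. This completes~$(ii)$.

\medskip\noindent{\em Step 5: Many walkers.}
By~$(i)$ and Lemma~\ref{lem:compare}, for large $m$,
\[
\limsup_{\rho\to0}|\theta(\rho)-1/\kappa_m|\le Cm^{-1/10}.
\]
So $\theta(\rho)$ as $\rho\to0$, and $1/\kappa_m$ as $m\to\infty$, converge to a common limit $1/\kappa$. By~$(ii)$, $\kappa\in[1/2,3/2]$. Since $F=\rho/(2\theta)$ for $\rho\le1$, this proves~$(iii)$.
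\qed

\subsection{The uniform approximation}

\pf{Proof of Theorem~\ref{thm:speed}$(ii)$}
By Lemma~\ref{lem:conc} and Theorem~\ref{thm:sparse}$(iii)$, we have $\delta\le\theta(\rho)\le C$ for all $\rho$. Recall that $s/(vF)=s\theta$.

Suppose first that $\rho\le\sqrt m$. Then $N\ge\sqrt m\ge\lambda$. For large $m$, Lemma~\ref{lem:compare} gives $|s\theta-1|\le Cm^{-1/20}$. For bounded $m$, the speed is bounded by Lemma~\ref{lem:circle}, and we enlarge $C$.

Now suppose that $\rho>\sqrt m$, so that $v=r=2$ and $N<\sqrt m$. Each walker moves clockwise throughout $[0,1]$ with probability $e^{-2}/2$. If there are such walkers, and $\Gamma$ is the largest gap between their initial positions, then $Y_1^-\ge2-\Gamma$ by Proposition~\ref{prop:basic}$(i)$. Otherwise $Y_1^-\ge-N-2$. Hence,
\[
2\ge s\ge EY_1^-\ge2-CN\,\frac{\log m}m-C(N+1)e^{-\delta m}\ge2-Cm^{-1/4}.
\]
By Theorem~\ref{thm:dense}, $0\le1-F(\rho)\le Cm^{-1/2}$. Since $F(\rho)\ge F(1)>0$, the claim follows.
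\qed

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:basic}}

A walker could overtake the carrier only by moving right while the carrier moves left, and in that case it receives the message. This proves~$(i)$.

The restart and locality properties in~$(ii)$ are immediate from the protocol. For monotonicity, note that a front follows finitely many walkers in any bounded time interval. By~$(i)$, none of them can overtake a second front that starts further right, or that uses a larger set of walkers.

For~$(iii)$, the process $D_t$ changes by $-2D_{t-}$ at rate $r$, when the carrier reverses, and by $+2$ at each jump of the message. So $D_t+2r\int_0^tD_{t'}dt'-2K_t$ is a martingale with predictable quadratic variation $4rt$. It is therefore $o(t)$ a.s., which gives $c=rs/v$.
\qed

\subsection{Proof of Lemma~\ref{lem:circle}}

By periodicity and monotonicity, $Z\le Z^{x,0}\le Z+N$ for $x\in[0,N]$. Hence $|Y_t^\pm-Z(t)|\le N$.

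From any initial state, a walker satisfies $E\sup_{t\le h}|\xi(t)-\xi(0)|^2\le Ch$ for all $h>0$. This follows from the speed limit if $h\le v^{-2}$, and from Doob's inequality otherwise. Take $h=\delta N^2/m^3$. With probability at least $1/2$, every walker moves less than $N/(4m)$ in time $h$. In that case nobody visits the midpoint of the widest gap, so the front advances by at most $N$.

By the strong Markov property, each successive advance of $2N$ takes longer than $h$ with conditional probability at least $1/2$. So the positive part of $Z(t)$ has $L^2$ norm at most $CN(1+t/h)$. Also, $Z(t)$ is bounded below by the position of its first carrier. These two bounds give the $L^2$ estimate.

By the restart property, $Y^+$ is subadditive and $Y^-$ is superadditive over the stationary ergodic motion of the walkers. Kingman's theorem now gives the convergence, and the inequalities $EY_t^-\le st\le EY_t^+$.
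\qed

\subsection{Proof of Lemma~\ref{lem:far}}

The restriction of $\phi_{-L}$ to $(-\infty,L/2)$ has $L^2$ norm $O(e^{-L/4})$. By~\eqref{eq:apriori} and Cauchy's formula, removing it changes $M$ negligibly. Call what remains $\tilde\phi$; it is supported in $[L/2,(j+1)L]$. By~\eqref{eq:apriori}, times $u>n^2$ also contribute negligibly.

Fix $u\le n^2$. Since the supports are disjoint, $G_u(\tilde\phi+t\eta)=G_u(\tilde\phi)G_u(t\eta)$. The Mecke formula gives,
\[
E\big[e^{-|W_u|/n}\big(G_u(\tilde\phi+t\eta)-G_u(t\eta)\big)\big]
=\rho\int e^{-|x|/n}E\big[\mathbf 1_A\,G^x(t\eta)\,(G^x(\tilde\phi)-1)\big]\,dx .
\]
Here an extra trajectory through $x$ at time $u$ has been added, $A$ is the event that it is the carrier at time $u$, and $G^x$ is defined like $G_u$ with $x$ in place of $W_u$.

Let $\Xi$ be the set of particles in $[x+L/2,x+(j+1)L]$ at time $u$. Let $W'$ and $A'$ be the message path and the event $A$ after $\Xi$ is deleted. Particles ahead of the message have never met it, so $A\subset A'$. The variable $G^x(\tilde\phi)$ has mean 1 and depends only on $\Xi$, so the last expectation vanishes if $A$ is replaced by $A'$. Both factors $G^x$ are independent and bounded in $L^2$. By Cauchy--Schwarz, it suffices to show that $P(A'\setminus A)$ is negligible, uniformly in $x$ and $u$.

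Consider the line $l(u')=x+L/4-2(u-u')$, and the following events:
\begin{itemize}
\item[(1)] Every particle of $\Xi$ stays above $l+2$ during $[0,u]$.
\item[(2)] Some particle is in $[l(0),l(0)+1]$ at time 0.
\item[(3)] For each integer $0\le i\le u-1$, some particle is below $l(i)$ at time $i$ and above $l(i+1)$ at time $i+1$.
\end{itemize}
Let $S_h$ be the distance a particle of $\Xi$ covered during $[u-h,u]$. Then $\exp(S_h/2-h)$ is a martingale, so~(1) fails with probability at most $C\rho Le^{-L/8}$. Events~(2) and~(3) fail with probability at most $(u+1)e^{-\delta\rho}$. Both bounds are negligible.

Suppose that (1)--(3) and $A'$ hold. By~(1), the particles in~(2) and~(3) are not in $\Xi$. If $W'_i\ge l(i)$ for some integer $0\le i\le u$, then~(3) forces $W_u'\ge l(u)-2>x$, contradicting $A'$. So $W_i'<l(i)$ for all such $i$, and hence $W'<l+2$ on $[0,u]$.

In particular $W_0'<l(0)$, so the particle in~(2) starts to the right of $0$, and so does every particle of $\Xi$. Restoring $\Xi$ therefore does not change the first carrier, and by~(1) no particle of $\Xi$ meets the message by time $u$. Thus $A$ holds.
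\qed

\begin{thebibliography}{99}\small
\bibitem{ABHS} W.~S. Arcanjo, R.~Baldasso, M.~R. Hil\'ario and R.~S. dos Santos. Law of large numbers for ballistic random walks in dynamic random environments under lateral decoupling. arXiv preprint, 2022.
\bibitem{BR} J.~B\'erard and A.~Ram\'\i rez. Fluctuations of the front in a one-dimensional model for the spread of an infection. {\em Ann. Probab.}, 44:2770--2816, 2016.
\bibitem{CTVK} R.~Cavallari, S.~Toumpis, R.~Verdone and I.~Kontoyiannis. Packet speed and cost in mobile wireless delay-tolerant networks. arXiv:1801.02229.
\bibitem{CKLT} D.~Cheliotis, I.~Kontoyiannis, M.~Loulakis and S.~Toumpis. A simple network of nodes moving on the circle. arXiv:1808.03830.
\bibitem{CF} Z.-Q. Chen and M.~Fukushima. {\em Symmetric Markov Processes, Time Change, and Boundary Theory}. Princeton University Press, 2012.
\bibitem{Dykhne} A.~M. Dykhne. Conductivity of a two-dimensional two-phase system. {\em Sov. Phys. JETP}, 32:63--65, 1971.
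\bibitem{GN} A.~Gaudilli\`ere and F.~R. Nardi. An upper bound for front propagation velocities inside moving populations. {\em Braz. J. Probab. Stat.}, 24:256--278, 2010.
\bibitem{HP} R.~Huq and P.~Pra\l at. Broadcasting on paths and cycles. arXiv:2011.12733.
\bibitem{Keller} J.~B. Keller. A theorem on the conductivity of a composite medium. {\em J. Math. Phys.}, 5:548--549, 1964.
\bibitem{KS1} H.~Kesten and V.~Sidoravicius. The spread of a rumor or infection in a moving population. {\em Ann. Probab.}, 33:2402--2462, 2005.
\bibitem{KS2} H.~Kesten and V.~Sidoravicius. A shape theorem for the spread of an infection. {\em Ann. of Math.}, 167:701--766, 2008.
\bibitem{KT} N.~Kumar and G.~Tripathy. Velocity of front propagation in the epidemic model $A+B\to2A$. arXiv:cond-mat/0607268.
\bibitem{LP} G.~Last and M.~Penrose. {\em Lectures on the Poisson Process}. Cambridge University Press, 2018.
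\bibitem{MSKB} J.~Mai, I.~M. Sokolov, V.~N. Kuzovkov and A.~Blumen. Front form and velocity in a one-dimensional autocatalytic $A+B\to2A$ reaction. {\em Phys. Rev. E}, 56:4130, 1997.
\bibitem{WSS} C.~Warren, E.~Somfai and L.~M. Sander. Velocity of front propagation in 1-dimensional autocatalytic reactions. {\em Braz. J. Phys.}, 30:157--162, 2000.
\end{thebibliography}

\end{document}
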